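# The Worst-Case Strength of Inequalities with Small Right-Hand Side for $1|r_j|\sum w_jC_j$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when valid inequalities with small right-hand side close the worst-case integrality gap of the time-indexed formulation of $1|r_j|\sum w_jC_j$. Let $Z_k$ be the linear programming bound after adding all inequalities with integral coefficients and right-hand side at most $k$ that are valid for the convex hull of the partial schedules. Consider the instances with positive weights for which $\min\{n,\ p_{\max}/p_{\min},\ w_{\max}/w_{\min}\}\le m$. We prove that their worst-case relative gap is $O((m/k)^{1/10})$ and $\Omega(\min\{1,m/k\})$. It therefore vanishes if and only if $k/m$ tends to infinity. For unit weights, a right-hand side that depends only on $\varepsilon$ brings the bound within a factor $1+\varepsilon$ of the optimum. For arbitrary weights, a gap of five percent can survive all inequalities with right-hand side up to a constant fraction of the number of jobs.

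*Key words:* scheduling, time-indexed formulation, valid inequalities, integrality gap, worst-case analysis.

## 1 Introduction

Time-indexed formulations provide some of the tightest linear programming bounds available in machine scheduling. Dyer and Wolsey [1990] compared them with other relaxations of $1|r_j|\sum w_jC_j$, the problem of minimizing total weighted completion time on one machine with release dates. Sousa and Wolsey [1992] strengthened them with cutting planes. Van den Akker, Van Hoesel, and Savelsbergh [1999] then classified facets by their right-hand side and found all those with right-hand side 1 or 2. On their random instances of $1|r_j|\sum w_jC_j$, the first class removed much of the integrality gap and the second removed more. This raises the question whether right-hand sides $3,4,\dots$ would remove all of it in the limit.

The known worst-case results do not settle this. Without cuts, the optimum is at most $1.6853$ times the linear programming bound [Goemans, Queyranne, Schulz, Skutella, and Wang 2002]. The problem has a polynomial-time approximation scheme [Afrati et al. 1999], so hardness of approximation is no obstacle. That scheme, however, uses dynamic programming and says nothing about cuts. We know of no published worst-case analysis of the inequalities with bounded right-hand side for this problem.

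In this paper, we answer the question. For an instance with positive weights, define its *spread* as
$$\min\{n,\ p_{\max}/p_{\min},\ w_{\max}/w_{\min}\}.$$
Let $Z^*$ be the optimal value. Let $Z_k$ be the bound given by all inequalities with integral coefficients and right-hand side at most $k$ that are valid for the partial schedules. Let $\Gamma(m,k)$ be the supremum of $Z^*/Z_k-1$ over the instances of spread at most $m$. We show that there are absolute constants $c,C>0$ such that, for all positive integers $m$ and $k$,
$$c\,\min\{1,m/k\}\ \le\ \Gamma(m,k)\ \le\ C\,(m/k)^{1/10}.$$

Thus, if the weights lie in a fixed range, as in $1|r_j|\sum C_j$ and in the experiments mentioned above, then $Z_k/Z^*$ tends to 1 uniformly in the number of jobs, the processing times, and the release dates. For arbitrary weights this fails. For every $k$, we give an instance with $O(k)$ jobs and $Z^*\ge1.05\,Z_k$.

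The lower bounds apply in particular to the facet inducing inequalities with right-hand side at most $k$. The upper bound uses all valid inequalities with such a right-hand side, whether or not they induce facets.

## 2 Problem formulation

There are $n$ jobs. Job $j$ has an integral processing time $p_j\ge1$, an integral release date $r_j\ge0$, and a weight $w_j>0$. For a set $A$ of jobs, we write $p(A)$ and $w(A)$ for its total processing time and weight. The horizon satisfies $T\ge\max_jr_j+\sum_jp_j$, so it does not affect the optimal value.

For $t=r_j,\dots,T-p_j$, the variable $x_{jt}$ indicates that job $j$ starts at time $t$. *Period* $t$ is the interval $[t,t+1)$. The linear programming relaxation minimizes $\sum_{j,t}w_j(t+p_j)x_{jt}$ over $x\ge0$ subject to
$$\sum_t x_{jt}=1\qquad\text{for every job } j,\tag{1}$$
$$\sum_j\ \sum_{t-p_j<s\le t}x_{js}\le1\qquad\text{for every period } t.\tag{2}$$
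Its value is denoted by $Z_0$.

A *partial schedule* processes some of the jobs, without preemption or overlap and respecting the release dates. Let $\mathcal P$ be the convex hull of the incidence vectors of the partial schedules. A *$k$-inequality* is an inequality $ax\le b$ that is valid for $\mathcal P$ and has $a$ integral and $b\in\{0,1,\dots,k\}$. We define $Z_k$ as the value of the relaxation after all $k$-inequalities have been added. Clearly,
$$Z_0\le Z_1\le Z_2\le\dots\le Z^*.$$

Deleting a job from a partial schedule leaves a partial schedule. Hence, replacing the negative coefficients of a $k$-inequality by zero gives a $k$-inequality that is at least as strong, and we may assume $a\ge0$.

## 3 Lower bounds on the gap

Our instances contain a long job and a stream of unit jobs that almost fills the machine. In a true schedule, the long job creates a queue that takes a long time to clear. We show that the $k$-inequalities do not detect this queue.

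Choose integers $L\ge5$ and $q\ge20$, and put
$$\alpha=1-1/L,\qquad \ell=L(q+2)k,\qquad P=q\ell,\qquad G=L(P+2\ell).$$
Note that $\ell$ and $P$ are multiples of $L$ and that $\ell/G=k/\ell$. Given integers $w\le P$, $H\le G+P$, and $h\ge0$, the instance consists of the following jobs.

- Job 0 has processing time $P$, weight $w$, and release date 0.
- A *unit job*, with processing time 1 and weight 1, is released at each integer in $[0,H)$ that is not a multiple of $L$.
- There are $h$ *trailing jobs*, each with processing time $P$ and weight $w$. The $i$th is released at $G+P+\ell+(i-1)P$.

We take $T$ large enough for the solutions below. Let $B=\sum_jw_j(r_j+p_j)$. The cost of a schedule equals $B$ plus its total weighted waiting time. In this section, the constants in $O(\cdot)$ depend only on $L$.

### 3.1 A fractional solution

Let $S$ and $U$ be independent and uniform on $\{0,\dots,G-1\}$ and $\{0,\dots,\ell-1\}$, respectively. Start job 0 at $S$ and the trailing jobs at their release dates. Call unit job $j$ *displaced* if $S-\ell<r_j<S+P$. Start it at $S+P+U$ if it is displaced, and at $r_j+U$ otherwise.

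The unit jobs may overlap one another. They do not overlap job 0, and all these jobs finish before the first trailing job starts. Let $x_{jt}$ be the probability that job $j$ starts at $t$. Let $f_t$ be the probability that job 0 leaves period $t$ free, so that $f_t\ge(G-P)/G$.

**Property 1** *For every unit job $j$ and period $t$, we have $x_{jt}\le f_t/\ell$. Moreover, $\sum_{j\ \mathrm{unit}}x_{jt}\le(1-k/\ell)f_t$.*

**Proof.** Given $S$, each unit job is uniformly distributed over $\ell$ free periods. This proves the first claim.

At most $\alpha\ell$ unit jobs can use period $t$ without being displaced, and they contribute at most $\alpha f_t$ in this way. For each $S$, at most $\alpha(P+\ell)$ jobs are displaced, and the event $S+P+U=t$ has probability at most $1/G$. The sum is therefore at most
$$\alpha f_t+\frac{\alpha(P+\ell)}{G}\ \le\ f_t\,\frac{\alpha(G+\ell)}{G-P}.$$
Since $\alpha G=G-P-2\ell$, the last fraction is at most $1-\ell/(G-P)\le1-k/\ell$. □

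In particular, $x$ satisfies (1) and (2).

**Property 2** *The vector $x$ satisfies every $k$-inequality.*

**Proof.** Let $ax\le b$ be a $k$-inequality with $a\ge0$. Form the bipartite graph that joins unit job $j$ to period $t$ when $a_{jt}\ge1$. A matching in this graph is a partial schedule, so it has at most $k$ edges. By König's theorem, all edges are covered by a set $X$ of unit jobs and a set $Q$ of periods with $|X|+|Q|\le k$.

For each value of $S$, define a vector $y^S$ as follows.

- Job 0 starts at $S$, and the trailing jobs start at their release dates.
- A job in $X$ receives the conditional distribution of its start time given $S$.
- For a unit job $j\notin X$ and a period $t\in Q$ that job 0 leaves free, put $y^S_{jt}=x_{jt}/f_t$.

All other entries are zero.

By Property 1, a unit job outside $X$ has total value at most $k/\ell\le1$. In any period, the unit jobs outside $X$ have total value at most $1-k/\ell$, and those in $X$ have at most $k/\ell$. So $y^S$ is a fractional matching of the unit jobs to the periods not used by the other jobs. The bipartite matching polytope is integral, and hence $y^S\in\mathcal P$.

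The expectation of $y^S$ agrees with $x$ wherever $a$ is nonzero. Therefore $ax=\mathbb E[ay^S]\le b$. □

**Property 3** $\ Z_k\le B+wLP/2+\alpha P^2/2+O(P\ell)$.

**Proof.** We bound the expected weighted waiting time under $x$. Job 0 contributes at most $wG/2$. The terms $U$ contribute at most $H\ell/2$.

A displaced job waits for a further $S+P-r_j$. These numbers are distinct elements of $\{1,\dots,P+\ell\}$, and they avoid one residue class modulo $L$. Their sum is thus at most $\alpha(P+2\ell)^2/2$. □

### 3.2 The optimal value

**Property 4** *If job 0 starts at an integral time $s\le H$ in a schedule of all jobs, then the total waiting time of the unit jobs is at least*
$$\tfrac12\alpha P\min\{H-s,\,LP\}-O(P).$$

**Proof.** Let $v=\min\{H-s,LP\}$, and let $N$ be the number of unit jobs released in $[s,s+v)$. Then $\alpha v-1\le N\le(L-1)P$. All these jobs follow job 0.

The $i$th of their release dates is at most $s+i/\alpha$, and the $i$th of their start times is at least $s+P+i-1$. Their total waiting time is therefore at least
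$$\sum_{i=1}^N\Bigl(P-1-\frac{i}{L-1}\Bigr)\ \ge\ N\,(P/2-2).\qquad\Box$$

**Theorem 1** *For every $k\ge1$, there is an instance with $Z^*\ge1.05\,Z_k$ in which the number of jobs, the processing times, and the weights are integers bounded by a constant times $k$. All its jobs but one have unit processing time and unit weight.*

**Proof.** Take $L=5$, $H=5P$, $w=2P/5$, and $h=0$. Then $B=10.4P^2+O(P)$, and Property 3 gives
$$Z_k\le11.8P^2+O(P\ell).$$
Let job 0 start at $s$ in an optimal schedule. If $s\le H$, then by Property 4 the weighted waiting time is at least
$$\tfrac25Ps+\tfrac25P(5P-s)-O(P)=2P^2-O(P).$$
If $s>H$, then job 0 alone contributes at least $2P^2$. Hence $Z^*\ge12.4P^2-O(P)$, and
$$Z^*/Z_k\ge62/59-O(1/q).$$
As $62/59>1.05$, a sufficiently large constant $q$ proves the theorem. □

If job 0 has a small weight, then it can cheaply be postponed to the end of the stream. The trailing jobs make this expensive.

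**Theorem 2** (a) *There is a constant $c>0$ such that, for all integers $1\le m\le k$, some instance with weights in $\{1,m\}$ has $Z^*\ge(1+cm/k)Z_k$.*

(b) *For all $k\ge1$ and $\eta>0$, some instance with unit weights has $Z^*>Z_0$ and $Z_k-Z_0\le\eta\,(Z^*-Z_0)$.*

**Proof.** Take $L\ge10$, $w=m$, $H=G+P$, and $h=\lceil LP/m\rceil$, and let $q$ be sufficiently large in terms of $L$. Since $m\le\ell$, Property 3 gives $Z_k\le B+P^2$. We claim that
$$Z^*\ge B+LP^2/5.\tag{3}$$

The jobs of length $P$ differ only in their release dates, so some optimal schedule processes them in order of release. Let job 0 start at $s$ in this schedule. If $s\le H-LP/2$, then (3) follows from Property 4.

Otherwise, let $s'=\min\{s,H\}$, and let $N$ be the number of unit jobs released in $[s',H)$. Then $N\ge\alpha(H-s')-1$, and so
$$s'+P+N\ \ge\ H+P/2-1\ \ge\ H+\ell+2P/5.\tag{4}$$

Consider the $i$th trailing job, which is released at $H+\ell+(i-1)P$. If it waits for at least $P/5$, then it contributes at least $mP/5$ to the weighted waiting time. Suppose that it waits less. Job 0 and $i-1$ trailing jobs are processed between $s'$ and its start. By (4), more than $P/5$ of the $N$ unit jobs then wait throughout its processing. This contributes at least $P^2/5\ge mP/5$.

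No waiting time is counted for two values of $i$. The total is thus at least $hmP/5$, which proves (3).

For (a), take $L=10$. Then $Z^*-Z_k\ge P^2$, while $Z_k=O(P^3/m)$ and $P=O(k)$.

For (b), take $m=1$ and $L\ge5/\eta$. Since $B\le Z_0\le Z_k<Z^*$, we have
$$\frac{Z_k-Z_0}{Z^*-Z_0}\le\frac{Z_k-B}{Z^*-B}\le\frac5L.\qquad\Box$$

## 4 An upper bound on the gap

Fix $0<\varepsilon\le1/2$. In this section, all constants in $O(\cdot)$ are absolute. We show that $Z^*\le(1+O(\varepsilon))Z_k$ in each of three situations:

- **Case (1):** $k\ge\varepsilon^{-2}\,n$;
- **Case (2):** $k\ge2\varepsilon^{-5}\,p_{\max}/p_{\min}$;
- **Case (3):** $k\ge\varepsilon^{-10}\,w_{\max}/w_{\min}$.

The argument has three steps. We first use the $k$-inequalities to turn part of the fractional solution into a random partial schedule. We then fit in the other jobs preemptively. Finally, we remove the preemptions.

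Let $x$ attain $Z_k$, and put $\bar C_j=\sum_t(t+p_j)x_{jt}$, so that $Z_k=\sum_jw_j\bar C_j$. The schedules that we construct may have fractional start times and may run past $T$. This is harmless, since starting every job as early as possible in the same order repairs both defects.

The next lemma is the only place where the $k$-inequalities are used. It restricts the total value of a set of variables, but not their number.

**Lemma 1** *Let $Y$ be a set of pairs $(j,t)$ with $\sum_{(j,t)\in Y}x_{jt}\le\varepsilon^2k$. There are random start times $S_j$ and a random set $D$ of jobs such that*

(a) *$\Pr[S_j=t]=x_{jt}$ and $\Pr[j\in D]\le\varepsilon^2$ for all $j$ and $t$;*

(b) *the intervals $[S_j,S_j+p_j)$ with $j\notin D$ and $(j,S_j)\in Y$ are pairwise disjoint.*

**Proof.** Let $y$ equal $x/(1+\varepsilon^2)$ on $Y$ and zero elsewhere. Suppose that $y\notin\mathcal P$. As $\mathcal P$ is down-monotone and contains the unit vectors, there is a real vector $a\ge0$ with $az\le1$ for all $z\in\mathcal P$ and $ay>1$. Rounding down componentwise gives the $k$-inequality $\lfloor ka\rfloor z\le k$. However,
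$$\lfloor ka\rfloor x\ \ge\sum_{(j,t)\in Y}(ka_{jt}-1)x_{jt}\ >\ k(1+\varepsilon^2)-\varepsilon^2k=k,$$
which is a contradiction.

Hence there is a random partial schedule with expectation $y$. If it contains job $j$, let $S_j$ be the start time of $j$. If not, draw $S_j=t$ with probability proportional to $x_{jt}-y_{jt}$, and put $j$ in $D$ when $(j,S_j)\in Y$.

Then (b) holds, and $S_j$ has the required distribution. The probability that $j\in D$ is $\sum_{t:(j,t)\in Y}(x_{jt}-y_{jt})\le\varepsilon^2$. □

We call the intervals $[S_j,S_j+p_j)$ the *sample*, and the jobs in $D$ *dropped*.

In a preemptive schedule, the *mean busy time* $M_j$ is the average of the moments at which job $j$ is processed. We define the cost of such a schedule as $\sum_jw_j(M_j+p_j/2)$. For an uninterrupted job, $M_j+p_j/2$ is its completion time.

For a set $A$ of jobs, let $R_A(t)$ be the amount of processing that the schedule gives to $A$ after time $t$. The *level sets* are $A_\rho=\{j\mid w_j/p_j>\rho\}$. Since $\int_0^\infty R_A(t)\,dt=\sum_{j\in A}p_jM_j$, we have
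$$\sum_jw_jM_j=\int_0^\infty\!\!\int_0^\infty R_{A_\rho}(t)\,dt\,d\rho.\tag{5}$$

Define $\hat R_A(t)$ in the same way for the sample, dropped jobs included, and let $\bar R_A(t)=\mathbb E\hat R_A(t)$. All three functions are nonincreasing in $t$. Identity (5) also holds for $\bar R$, with $\bar C_j-p_j/2$ in place of $M_j$.

By (2), the sample processes at most one job in expectation at any moment. Therefore, for all $s,t\ge0$,
$$\bar R_A(t)\ \ge\ p(\{j\in A\mid r_j\ge s\})-\max\{t-s,0\}.\tag{6}$$
Taking $s=0$ and integrating over $0\le t\le p(A)$ gives the inequality of Queyranne [1993],
$$\sum_{j\in A}p_j(\bar C_j-p_j/2)\ \ge\ p(A)^2/2.\tag{7}$$
Integrating (7) over the level sets gives
$$Z_k\ \ge\ \sum_{i<j}\min\{w_ip_j,\,w_jp_i\}.\tag{8}$$

**Lemma 2** *Let two nonpreemptive schedules of disjoint job sets have completion times $C'_j$ and $C''_j$. They can be merged into one schedule with completion times at most $(1+\varepsilon)C'_j$ and $(1+1/\varepsilon)C''_j$, respectively.*

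**Proof.** Sort the jobs by the keys $C'_j$ and $C''_j/\varepsilon$. Among the jobs up to and including $j$, take the largest value of $C'$ and the largest value of $C''$, using zero if there is none. Let $j$ complete at the sum of these two values.

From one job to the next, this sum grows by at least the processing time of the new job. No job starts earlier than it did before. The bounds follow from the order of the keys. □

**Lemma 3** *If the jobs that are not dropped have a random nonpreemptive schedule of expected cost at most $(1+O(\varepsilon))Z_k$, then $Z^*\le(1+O(\varepsilon))Z_k$.*

**Proof.** Following Hall, Schulz, Shmoys, and Wein [1997], schedule all jobs in order of $\bar C_j$. The jobs up to and including $j$ are released by time $\bar C_j$. By (7), their total processing time is at most $2\bar C_j$. So job $j$ completes by $3\bar C_j$.

The restriction of this schedule to $D$ has expected cost at most $3\varepsilon^2Z_k$. Use it as the second schedule in Lemma 2. □

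For the second step, we use the *ratio rule*. It is given a set of jobs and a set of available times. At each available moment, it processes a released and unfinished job with the largest ratio $w_j/p_j$, breaking ties by index. Let $\kappa(s,t)$ be the amount of available time in $[s,t]$.

**Lemma 4** *Let $A$ consist of the jobs of a level set that are given to the ratio rule. For every $t$, there is an $s\in[0,t]$ such that*
$$R_A(t)=p(\{j\in A\mid r_j\ge s\})-\kappa(s,t).$$

**Proof.** Choose $s\le t$ minimal such that, at every moment of $(s,t)$, some job of $A$ is released and unfinished. The jobs of $A$ released before $s$ are complete at time $s$. All available time in $(s,t)$ goes to the other jobs of $A$. □

For the third step, we use the rounding theorem of Shmoys and Tardos [1993]. Suppose that jobs are fractionally assigned to bins, with a cost for each pair of a job and a bin. Then there is an integral assignment of no greater cost that uses only pairs with a positive fraction. In it, the total processing time in each bin grows by at most the largest processing time of a job with a positive fraction in that bin.

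**Lemma 5** *Let $\Pi$ be a preemptive schedule, and let $K$ be a set of jobs that it does not interrupt. For each of its other jobs $j$, let $\theta_j$ be the fraction of $j$ processed before time $p_j/\varepsilon^2$. Then the jobs of $\Pi$ have a nonpreemptive schedule of cost at most*
$$(1+O(\varepsilon))\,\mathrm{cost}(\Pi)+16\,\varepsilon^{-3}\sum_{j\notin K}\theta_jw_jp_j.$$

**Proof.** Put $t_{-1}=0$ and $t_i=(1+\varepsilon)^i$ for $i\ge0$. We use *regular* bins $i\ge0$ and *extra* bins $e\ge0$. A job $j\notin K$ is assigned fractionally as follows.

- The fraction $\theta_j$ goes to extra bin $\lceil\log_2p_j\rceil$. This pair has cost $16\varepsilon^{-3}w_jp_j$.
- The fraction processed in $[t_i,t_{i+1})\cap[p_j/\varepsilon^2,\infty)$ goes to regular bin $i$. This pair has cost $(1+\varepsilon)(1+3\varepsilon)w_jt_{i+1}$.

The regular fractions of job $j$ cost at most $(1+\varepsilon)^2(1+3\varepsilon)w_jM_j$ in total. Round this assignment. The load of regular bin $i$ grows by at most $\varepsilon^2t_{i+1}$, and that of extra bin $e$ by at most $2^e$.

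The fractional load of extra bin $e$ was processed before time $2^e/\varepsilon^2$. Its jobs are therefore released by that time, and they fit in $[2^{e+1}/\varepsilon^2,\,2^{e+2}/\varepsilon^2)$. This schedules the jobs in the extra bins with completion times at most $8p_j/\varepsilon^2$.

The remaining jobs form groups $i\ge-1$. Group $i$ lists first the jobs of regular bin $i$, if any. It then lists the jobs of $K$ that $\Pi$ starts in $[t_i,t_{i+1})$, in their order in $\Pi$. Every job of group $i$ is released by $(1+\varepsilon)t_i$; for $i=-1$, this holds because release dates are integral. Process the groups in order, starting each job as early as possible.

Consider a job $j$ of group $i$. Put $u=t_{i+1}$ if $j\notin K$. If $j\in K$, let $C_j^\Pi$ be its completion time in $\Pi$, and put $u=\max\{t_{i+1},C^\Pi_j\}$, so that $u\le(1+\varepsilon)C_j^\Pi$.

The longest run without idle time that ends with $j$ begins at the release date of a job in some group $g\le i$. In $\Pi$, the fractional loads of the regular bins from $g$ to $i$ lie within $[t_g,u]$. So do the jobs of $K$ in the run. This is clear if $j\in K$. If $j\notin K$, then those jobs start before $t_i$, and they end before $t_{i+1}$ because $\Pi$ processes part of $j$ in $[t_i,t_{i+1})$. Hence $j$ completes by
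$$(1+\varepsilon)t_g+(u-t_g)+\varepsilon^2\sum_{0\le i'\le i}t_{i'+1}\ \le\ (1+3\varepsilon)u.$$

Apply Lemma 2, with the extra bins as the second schedule. Each job outside $K$ then costs no more than its assignment. Each job of $K$ completes by $(1+\varepsilon)^2(1+3\varepsilon)C_j^\Pi$. □

### 4.1 Case (1): few jobs

**Property 5** *If $k\ge\varepsilon^{-2}n$, then $Z^*\le(1+O(\varepsilon))Z_k$.*

**Proof.** By (1), Lemma 1 applies with $Y$ the set of all pairs. The sample without the dropped jobs is a feasible schedule of expected cost at most $Z_k$. Now use Lemma 3. □

### 4.2 Case (2): comparable processing times

In this case, preemption matters only near time zero, where few jobs fit. We follow the sample at first and the ratio rule afterwards.

**Property 6** *If $k\ge2\varepsilon^{-5}p_{\max}/p_{\min}$, then $Z^*\le(1+O(\varepsilon))Z_k$.*

**Proof.** Put $\sigma=p_{\max}/\varepsilon^2$ and $\tau=\sigma/\varepsilon$, and let $Y=\{(j,t)\mid t<\tau\}$. By (2), the total value of $Y$ is at most $(\tau+p_{\max})/p_{\min}\le\varepsilon^2k$. So Lemma 1 applies.

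Let $K$ be the set of jobs $j\notin D$ with $S_j<\sigma$, and process them as in the sample. Let $\sigma'$ be the first moment from $\sigma$ onwards at which they are all complete. Then $\sigma'\le2\sigma$. Give the other jobs outside $D$ to the ratio rule, with available times $[\sigma',\infty)$. Call the resulting schedule $\Pi$, and let $A$ be a level set.

Before time $\tau$, the sample processes the jobs given to the ratio rule without overlap and only at available times. It agrees with $\Pi$ on $K$. Lemma 4 therefore gives
$$R_A(t)\le\hat R_A(t)\qquad(t\le\tau).$$
Furthermore, $K$ is complete by time $2\sigma$, and $\kappa(s,t+2\sigma)\ge\max\{t-s,0\}$. Lemma 4 and (6) give
$$R_A(t+2\sigma)\le\bar R_A(t)\qquad(t\ge0).$$
Since $\bar R_A$ is nonincreasing and $2\sigma=2\varepsilon\tau$, it follows that
$$\mathbb E\int_0^\infty R_A\ \le\ \int_0^\tau\bar R_A+\int_{\tau-2\sigma}^\infty\bar R_A\ \le\ (1+2\varepsilon)\int_0^\infty\bar R_A.$$

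By (5), the expected cost of $\Pi$ is at most $(1+2\varepsilon)Z_k$. Lemma 5 applies with all $\theta_j=0$, and Lemma 3 completes the proof. □

### 4.3 Case (3): comparable weights

Here the roles are reversed. The sample is feasible late in the schedule, when few jobs remain, and only the longest jobs need to follow it.

**Property 7** *If $k\ge\varepsilon^{-10}w_{\max}/w_{\min}$, then $Z^*\le(1+O(\varepsilon))Z_k$.*

**Proof.** Scale the weights so that $w_{\min}=1$, and put $\Lambda=w_{\max}/\varepsilon^4$. Sort the jobs by nonincreasing processing time. Let $J_1$ be the shortest initial segment of weight at least $\Lambda$, or the set of all jobs if there is no such segment. Then $w(J_1)\le2\Lambda$. Let $J_0$ be the set of the other jobs.

For $i\in J_1$ and $j\in J_0$, we have $\min\{w_ip_j,w_jp_i\}\ge w_iw_jp_j/w_{\max}$. Thus (8) yields
$$\sum_{j\in J_0}w_jp_j\le\varepsilon^4Z_k.\tag{9}$$

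Put
$$\tau_0=\frac{Z_k}{\varepsilon^2k},\qquad\tau_1=\frac{\tau_0}{\varepsilon},\qquad\tau_2=\frac{\tau_1}{\varepsilon}.$$
The assumption on $k$ gives
$$\Lambda\tau_2\le\varepsilon^2Z_k.\tag{10}$$

Let $Y=\{(j,t)\mid t+p_j>\tau_0\}$. By Markov's inequality, its total value is at most $\sum_j\bar C_j/\tau_0\le\varepsilon^2k$. So Lemma 1 applies. Call job $j$ *early* if $S_j+p_j\le\tau_0$, and let $V$ be the total processing time of the early jobs. By (2), $\mathbb EV\le\tau_0$. The jobs that are neither early nor dropped do not overlap in the sample.

Split $J_1\setminus D$ into the set $E$ of jobs with $S_j+p_j\le\tau_2$ and the set $K$ of the others. Define
$$\Omega=[\tau_1,\infty)\cap\bigcup_{j\in K}[S_j,S_j+p_j).$$
Reserve the translate $\Omega+V$ for $K$. Give $J_0\setminus D$ to the ratio rule, with all other times available.

We first estimate the cost of $J_0\setminus D$. Let $A=A_\rho\cap J_0$. All of $[0,\tau_1)$ is available, so Lemma 4 and (6) give
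$$R_A(t)\le\bar R_A(t)\qquad(t\le\tau_1).\tag{11}$$
We claim that
$$R_A(t+V)\le\hat R_A(t)\qquad(t\ge\tau_1).\tag{12}$$

Fix $s\le t+V$, and consider the jobs of $A\setminus D$ released at or after $s$. By Lemma 4, it suffices to show that the sample gives them at most $\kappa(s,t+V)$ units of processing before time $t$. There are three possibilities.

- If $s\ge t$, they receive nothing.
- If $\tau_1<s<t$, none of them is early. They receive at most $|[s,t]\setminus\Omega|=\kappa(s+V,t+V)$.
- If $s\le\tau_1$, they receive at most $V+|[s,t]\setminus\Omega|$. This equals $\kappa(s,t+V)$, because $\Omega\subseteq[\tau_1,\infty)$.

This proves (12). On $[\tau_1,\tau_1+V]$, we have $R_A\le\bar R_A(\tau_1)$ by (11). Together, these bounds give
$$\mathbb E\int_0^\infty R_A\ \le\ \int_0^\infty\bar R_A+\tau_0\bar R_A(\tau_1)\ \le\ (1+\varepsilon)\int_0^\infty\bar R_A,$$
where we used $\tau_1\bar R_A(\tau_1)\le\int_0^{\tau_1}\bar R_A$. By (5), applied within $J_0$, the expected cost of $J_0\setminus D$ is at most $(1+\varepsilon)\sum_{j\in J_0}w_j\bar C_j$.

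Next, process each job of $K$ in its reserved interval. This interval is too short only if $S_j<\tau_1$. Such a job covers $[\tau_1,\tau_2]$ in the sample, so there is at most one. Extend its interval at the end by the missing amount, which is at most $\tau_1$, and postpone all later processing by the same amount.

Only processing after time $\tau_2=\tau_1/\varepsilon$ is postponed, so the mean busy times in $J_0$ grow by a factor of at most $1+\varepsilon$. Each job $j\in K$ is now uninterrupted and completes by $S_j+p_j+V+\tau_1$. By (10), the resulting schedule $\Pi$ of $K\cup(J_0\setminus D)$ has expected cost at most
$$(1+\varepsilon)^2Z_k+2\Lambda(\tau_0+\tau_1)=(1+O(\varepsilon))Z_k.$$
By Lemma 5 and (9), a bound of the same form holds after the preemptions have been removed.

It remains to insert $E$. Its jobs are released by $\tau_2$, and $\mathbb E\,p(E)\le\tau_2$ by (2). Processing them consecutively from time $\tau_2$ has expected cost at most $4\Lambda\tau_2\le4\varepsilon^2Z_k$. Use this as the second schedule in Lemma 2. We obtain a schedule of all jobs outside $D$ with expected cost at most $(1+O(\varepsilon))Z_k$, and Lemma 3 applies. □

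Combining the three cases gives the upper bound.

**Theorem 3** *There is a constant $C$ such that, for every $k\ge1$ and every instance with positive weights and spread at most $m$,*
$$Z^*\le\bigl(1+C(m/k)^{1/10}\bigr)Z_k.$$

**Proof.** Put $\varepsilon=(m/k)^{1/10}$. If $\varepsilon\le1/2$, then one of Properties 5, 6, and 7 applies. Otherwise, use the bound $Z^*\le3Z_k$ from the proof of Lemma 3. □

Since $\Gamma(m,k)$ is nondecreasing in $m$, Theorems 2(a) and 3 give the result announced in the introduction.

**Theorem 4** *For all positive integers $m$ and $k$,*
$$c\,\min\{1,m/k\}\le\Gamma(m,k)\le C\,(m/k)^{1/10}.$$
*In particular, along any sequence of pairs $(m,k)$, we have $\Gamma(m,k)\to0$ if and only if $k/m\to\infty$.* □

**Corollary 1** *For $1|r_j|\sum C_j$ and $0<\varepsilon\le1$, there is a $k=O(\varepsilon^{-10})$ such that $Z^*\le(1+\varepsilon)Z_k$ on every instance. Any $k\ge1$ with this property is $\Omega(1/\varepsilon)$.* □

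## 5 Related research and conclusions

The closest earlier work is that of Van den Akker, Van Hoesel, and Savelsbergh [1999], who evaluated right-hand sides 1 and 2 computationally. Waterer, Johnson, Nobili, and Savelsbergh [2002] rederived these facets through node packing. Judging a class of inequalities by its worst-case effect on the bound follows Goemans [1995].

Chou, Queyranne, and Simchi-Levi [2006] showed that a weaker relaxation is asymptotically tight as $n$ grows, provided that both weights and processing times stay in fixed ranges. Theorem 3 holds for every $n$ and needs only one of the two ranges to be bounded.

Several of our tools come from approximation algorithms. Mean busy times, level sets, and the preemptive ratio rule are used as by Goemans et al. [2002], whose lower bound for the preemptive relaxation also combines one long job with many short ones. Streams of short jobs appear in the work of Kellerer, Tautenhahn, and Woeginger [1999] on flow time. Lemma 2 is in the spirit of Stein and Wein [1997], and the geometric intervals in Lemma 5 follow Afrati et al. [1999]. Rounding down the coefficients of a valid inequality, as in Lemma 1, is classical. The new ingredients are the covering argument of Property 2 and the way in which Sections 4.2 and 4.3 join a partly feasible sample to the ratio rule.

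We conclude that the right-hand side needed for a given small worst-case gap grows linearly with the spread. Experiments with weights in a small range take place in the regime where bounded right-hand sides suffice. With arbitrary weights, even a complete list of the facets up to any fixed right-hand side can leave a gap of five percent.

Our results concern the quality of $Z_k$, not the time needed to compute it, and the constant in Theorem 3 is too large to account for the numerical gaps observed for $k\le2$. Three questions remain open: the exact exponent of $m/k$, the exact limit of the worst-case gap for arbitrary weights, and whether Theorem 3 holds when only facet inducing inequalities are added.
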